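# HOW MANY ROWS OF A NESTED KNAPSACK SYSTEM MUST A CUT USE?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Nested Knapsack Systems, in which cumulative deliveries must meet cumulative demands, and the minimization of a nonnegative cost over them. We ask how strong the relaxation given by all cuts that are valid for subsystems of at most $k$ rows is. For general integer variables without upper bounds, we prove that its worst-case integrality gap is $1+e^{-\Theta(\sqrt{\log k})}$. The gap thus tends to one uniformly in the number of rows and in the data, but more slowly than any power of $1/k$. The lower bound also holds for binary variables. For these we prove a weaker, data-dependent upper bound: with integer data and total demand $b$, a subsystem of $O(\varepsilon^{-2}\log^2 2b)$ rows gives a $1-\varepsilon$ fraction of the optimum.

*Key words:* Mixed Integer Programming, Polyhedral Methods, Multi-Row Cuts, Integrality Gap.

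## 1. Introduction

Cutting planes for large mixed integer programs are usually derived from small parts of the formulation. Single knapsack constraints have served this purpose since [5], and two-period subproblems of lot-sizing models are used in [1]. Any procedure of this kind is limited by the information that a few rows contain.

In [7] Felici, Gentile, and Rinaldi extract *Nested Knapsack Systems* from the stock constraints of a distribution model. Row $h$ of such a system requires the deliveries of the first $h$ days to meet the demand of those days. Two kinds of cuts are applied there:

- *lifted cover inequalities*, obtained from one row at a time;
- *Nested Knapsack Inequalities*, whose validity may depend on every row.

The second family shows that no fixed number of rows yields the convex hull. It leaves open whether a fixed number yields almost the same bound, however long the planning horizon is.

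The closest earlier work is [10], which introduces the intersection of the integer hulls of all $k$-row subsystems for packing problems. On staircase instances with $n$ rows, which are nested, its gap is shown to be $\Omega(n/k)$. After complementing the variables, the same instances give a gap approaching $1+1/k$ for cost minimization. In [6] a related closure of covering problems is analysed through colourings of the graph of interacting rows. For a nested system this graph is complete, and the resulting bound grows with $n$. In [2] aggregation cuts are compared with single-row cuts. Finally, the single-row knapsack cover inequalities of [3] give a constant gap for a class of problems that includes nested systems [4]. To our knowledge, neither an upper bound tending to one independently of $n$ nor a lower bound beyond $1+O(1/k)$ was known.

In this paper we determine the rate for general integer variables without upper bounds, which model the case where any number of ships of each type can be rented. To guarantee a relative error $\varepsilon$, it is necessary and sufficient to allow $\exp(\Theta(\log^2(1/\varepsilon)))$ rows per cut. Necessity extends to the binary systems of [7]. For those we prove sufficiency only with a polylogarithmic dependence on the demand, and we leave open whether this dependence can be removed.

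The upper bound uses several classical tools: knapsack value functions [8], the cost splitting of Lagrangean decomposition [9], an iteration on densities as in Roth's theorem, and the covering argument behind the Hardy–Littlewood maximal inequality. We prove the forms that we need.

In Section 2 we describe the model and state the results. In Section 3 we construct systems that require many rows. In Section 4 we prove the matching upper bound. In Section 5 we treat binary variables.

## 2. Model Description

**Definition 2.1.** A *Nested Knapsack System* consists of the rows

$$\sum_{j\in V_1\cup\dots\cup V_h} a_jx_j+s_1+\dots+s_h\ \ge\ b_h\qquad\text{for } h=1,\dots,n, \tag{1}$$

where the *blocks* $V_h$ are disjoint finite sets of *items*, the *sizes* $a_j$ are positive integers, $0=b_0<b_1<\dots<b_n$ are integers, and $s\ge0$. The system is *binary* if $x_j\in\{0,1\}$, as in [7], and *general* if $x_j\in\mathbb Z_+$.

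For fixed integer $x$, the constraints on $s$ have an interval matrix. Hence requiring $s$ to be integer does not change the convex hull of any subsystem. We therefore regard $s_h$ as one more item of $V_h$, with size one and no upper bound. We use the following notation:

- a *selection* $z$ is a multiset of items, identified with its vector of multiplicities;
- $a(z)$ is its size, and $c(z)$ is its cost for a cost vector $c\ge0$;
- $z_{\le h}$ and $z_{(h,h']}$ are its parts in the indicated blocks, so that row $h$ reads $a(z_{\le h})\ge b_h$;
- $P_R$ is the convex hull of the selections that satisfy the rows in $R$ and the variable bounds;
- $\mathrm{opt}(R,c)$ is the minimum cost over $P_R$, and $\mathrm{opt}(c)$ is this value for the whole system;
- $P^k=\bigcap_{|R|\le k}P_R$ is the *$k$-row closure*. The rows in $R$ need not be consecutive.

**Example 2.1.** Consider a binary system (1) in which every block contains a binary variable and all these variables have $a_j\ge b_n$. By [7, Theorem 4.1], the inequality

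$$\sum_{h=1}^n(b_n-b_{h-1})\sum_{j\in V_h,\ j\text{ binary}}x_j+s_1+\dots+s_n\ge b_n$$

induces a facet. It becomes invalid when any row $h$ is deleted: take $s_1=b_{h-1}$ and, if $h<n$, one binary item of $V_{h+1}$. Thus $P^k$ differs from the convex hull for every $k<n$. □

Let $\gamma_k$ be the supremum of $\mathrm{opt}(c)/\min\{cx:x\in P^k\}$ over all general systems and all $c\ge0$ with $\mathrm{opt}(c)>0$. Let $\gamma^B_k$ be the same supremum over binary systems.

**Theorem 2.1.** *For every $k\ge1$, both $\gamma_k$ and $\gamma_k^B$ are at least $1+2^{-14-\sqrt{14\log_2k}}$.*

**Theorem 2.2.** *For all sufficiently large $k$, $\gamma_k\le1+e^{-\sqrt{\ln k}/2000}$.*

**Theorem 2.3.** *For every binary system, every $c\ge0$, and every $\varepsilon\in(0,1]$, there is a set $R$ of $O(\varepsilon^{-2}\log^2 2b_n)$ rows with $\mathrm{opt}(R,c)\ge(1-\varepsilon)\,\mathrm{opt}(c)$.*

We have not optimized the constants.

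## 3. Systems that Require Many Rows

In this section we prove Theorem 2.1 by a recursive construction. We place many copies of a system one after the other, at increasing scales, and add a final row. This row forces any nearly tight inequality to spread its coefficients evenly over the copies, so that the inequality needs many rows in most of them.

We omit the variables $s_h$. They can be added at the end, with value zero and with unit cost equal to the optimum.

**Proposition 3.1.** *Let $\varepsilon_d=2^{-7d}$ and $K_d=2^{7d(d-1)/2}$. For every $d\ge0$ there are a general system, a cost vector $c>0$, and a point $y$ of the convex hull such that $cy=\mathrm{opt}(c)=1$ and*

$$\mathrm{opt}(R,\tilde c)\le(1-\varepsilon_d)\,\tilde cy\qquad\text{for all }\tilde c\ge0\text{ and all }R\text{ with }|R|<K_d .$$

**Proof:** For $d=0$ take the row $x\ge1$ with $c=y=1$; only $R=\emptyset$ is concerned. Suppose the statement holds for $d-1$, and put $\varepsilon=\varepsilon_{d-1}$ and $r=4/\varepsilon$. Note that $K_d=(r/4)K_{d-1}$.

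Take $r$ copies of the previous system, numbered $r,r-1,\dots,1$ in order of time, followed by one final row. Multiply the sizes and right hand sides of copy $l$ by an integer $U_l$, leaving its costs unchanged. Choose $U_r=1$. For $l=r-1,\dots,0$, choose $U_l$ larger than every right hand side of the copies numbered above $l$, and larger than the size of every selection of their items with cost at most $2r$. The final row has right hand side $2rU_0$. We add the following items:

- for $i=1,\dots,r$, an item $A_i$ of size $iU_0$ and cost $i$, in the first block of copy $i$;
- an item $B$ of size $U_0$ and cost $1$, in the final block;
- an item $W$ of size $2rU_0$ and cost $r$, in the final block.

We first show that the optimum is at least $2r$. Consider a feasible selection of cost at most $2r$. Let $i$ be the largest index such that $A_i$ is used, or $i=0$ if there is none. In the rows of a copy $l>i$, the earlier copies contribute less than $U_l$, and all other data are multiples of $U_l$. Hence the items of copy $l$ satisfy these rows by themselves and cost at least one. If $W$ is used, the total cost is at least $(r-i)+i+r$. Otherwise, by the same divisibility argument, the items $A_1,\dots,A_r,B$ supply $2rU_0$ and cost at least $2r$.

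Let $y^l$ be the point given by induction for copy $l$. Identify items with unit vectors, put $A_0=0$, and define

$$p_i=\sum_{l>i}y^l+A_i+W,\qquad q_i=A_r+A_i+(r-i)B\qquad\text{for } i=0,\dots,r.$$

These points belong to the convex hull and have cost $2r$. Let $y$ be their average. Dividing the costs by $2r$ gives $cy=\mathrm{opt}(c)=1$.

Now fix $\tilde c\ge0$ and $R$ with $|R|<K_d$, and put $\zeta=\mathrm{opt}(R,\tilde c)$. The numbers $\pi_i=\tilde cp_i-\zeta$ and $\chi_i=\tilde cq_i-\zeta$ are nonnegative. Their sum is $\Delta=2(r+1)\delta$, where $\delta=\tilde cy-\zeta$. From the definition of the points,

$$\tilde cy^l-\tilde cB=(\pi_{l-1}-\pi_l)+(\chi_l-\chi_{l-1})\ge-\pi_l-\chi_{l-1},$$

$$\zeta\le\tilde cq_0=2r\,\tilde cB+\chi_r-\chi_0\le2r\,\tilde cB+\Delta .$$

Fewer than $r/4$ copies contain $K_{d-1}$ or more rows of $R$. Hence there is a set $\Lambda$ of $r/4$ copies, all numbered above $r/2$, each containing fewer than $K_{d-1}$ rows of $R$. The two inequalities above give

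$$\sum_{l\in\Lambda}\tilde cy^l\ \ge\ \frac r4\,\tilde cB-\Delta\ \ge\ \frac{\zeta-9\Delta}{8}.$$

For $i\le r/2$, replace in $p_i$ each $y^l$ with $l\in\Lambda$ by a cheapest selection from copy $l$ that satisfies the rows of $R$ in that copy. The resulting point is in $P_R$, so by induction $\pi_i\ge\varepsilon\sum_{l\in\Lambda}\tilde cy^l$. Summing over these indices gives $\Delta\ge(r+1)\varepsilon(\zeta-9\Delta)/16$. As $(r+1)\varepsilon\le5$, we obtain $32\delta\ge\varepsilon\zeta-90\delta$. Therefore $\tilde cy\ge(1+\varepsilon/122)\zeta$, and $\zeta\le(1-\varepsilon/128)\tilde cy$. □

**Proof of Theorem 2.1:** Take $d=\lfloor\sqrt{(2/7)\log_2k}\rfloor+2$, so that $K_d>k$. For a general system, each $P_R$ is a polyhedron described by inequalities with nonnegative coefficients. Proposition 3.1 therefore gives $(1-\varepsilon_d)y\in P^k$, and $\gamma_k\ge1+\varepsilon_d$. This implies the stated bound.

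For the binary case, write $(1-\varepsilon_d)y$, for each $R$ with $|R|\le k$, as a convex combination of selections satisfying $R$. Let $T$ bound all multiplicities in these finitely many selections. Replace each integer variable by $T$ identical binary variables and divide its value equally among them. By symmetry, the new point lies in the $k$-row closure of the binary system. Its cost is unchanged, and the optimum has not decreased. □

## 4. The Upper Bound for General Integer Variables

In this section all systems are general. We show that the cost vector can be split between two subsystems, with a loss that is small compared with the number of rows deleted. Put

$$\kappa(n)=\exp\left(-10^{-3}\sqrt{\ln n}\right).$$

**Proposition 4.1.** *Consider a general system with $n$ rows, where $n$ exceeds an absolute constant, and let $c\ge0$. There are an integer $D$ with $1\le D\le n/2$, sets $R^+,R^-$ of at most $n-D$ rows, both containing row $n$, and vectors $c^+,c^-\ge0$ with $c^++c^-=2c$, such that*

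$$\mathrm{opt}(R^\pm,c^\pm)\ge\left(1-\kappa(n)\frac Dn\right)\mathrm{opt}(c).$$

**Proof of Theorem 2.2:** Let $E_n=\sum_{k/2<i\le n}\kappa(i)/i$. Comparison with an integral gives $E_n=O(\sqrt{\ln k}\;\kappa(k))$, uniformly in $n$. In particular $E_n<1$ for large $k$, and it suffices to prove $cx\ge(1-E_n)\,\mathrm{opt}(c)$ for all $x\in P^k$ and $c\ge0$.

This is clear for $n\le k$. For $n>k$ we use induction. After merging blocks, $R^+$ and $R^-$ are general systems whose $k$-row closures contain $x$. Hence

$$cx=\tfrac12(c^+x+c^-x)\ge(1-E_{n-D})\left(1-\kappa(n)D/n\right)\mathrm{opt}(c)\ge(1-E_n)\,\mathrm{opt}(c),$$

because $n-D>k/2$ and $\kappa(i)/i$ is decreasing. □

The rest of the section proves Proposition 4.1. We may assume $\mathrm{opt}(c)=1$. We write $\kappa=\kappa(n)$ and set

$$\theta=10^{-4},\qquad w=\lceil33/\kappa\rceil+27,\qquad m=\lceil\kappa^{-4}\rceil,\qquad\eta=\kappa^3 .$$

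Let $M$ be a multiple of $30$ between $\kappa^{-7}$ and $2\kappa^{-7}$. The numbers $w$, $m$, $1/\eta$, and $M$ are $n^{o(1)}$. All estimates are meant for large $n$, with absolute implied constants.

### 4.1. The gain of a relaxed solution

For $u\ge0$ let

$$f(u)=\min\{c(z):a(z_{\le h})\ge\min(b_h,u)\text{ for all }h\}.$$

This function is nondecreasing, with $f(0)=0$ and $f(u)=\mathrm{opt}(c)$ for $u\ge b_n$. Adding a selection $y$ to a minimizer shows that

$$f(u+a(y))\le f(u)+c(y)\qquad\text{if }u\ge b_h\text{ and }y=y_{\le h+1}. \tag{2}$$

Applying (2) block by block, we see that a selection $z$ satisfying rows $h,\dots,h'-1$ has

$$f(a(z_{\le h'}))\le f(a(z_{\le h}))+c(z_{(h,h']}). \tag{3}$$

Here row $0$ is always satisfied.

Let $H$ be the set of even $h<n$ with $f(b_h)-f(b_{h-1})\le8/n$. Fewer than $n/8$ increments exceed $8/n$, so $n/4\le|H|\le n/2$. If deleting the rows in $H$ leaves the optimum at least $1-\kappa/4$, Proposition 4.1 holds with $c^\pm=c$ and $D=|H|$. We may therefore fix a selection $S$ that satisfies all rows outside $H$ and has $c(S)<1-\kappa/4$.

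Define the *deficit* and the *gain* of $S$ at row $h$ by

$$d(h)=b_h-a(S_{\le h}),\qquad g_h=f\big(\max\{b_h,a(S_{\le h})\}\big)-c(S_{\le h}).$$

Then $g_0=0$ and $g_n>\kappa/4$. If $S$ satisfies row $h$, then $g_h\le g_{h-1}$ by (2). Otherwise $h\in H$ and $g_h\le g_{h-1}+8/n$.

We call $h\ge1$ a *record* if $g_h$ exceeds all earlier gains. At a record $h$, the selection $S$ violates row $h$ and satisfies row $h+1$. Moreover,

$$d(h)<d(h')\qquad\text{whenever }h'\text{ is a record and }h<h'. \tag{4}$$

Indeed, let $h$ be the first maximizer of $d$ among the rows up to $h'$; it is a violated row. If $h<h'$, a minimizer for $f(b_h)$ together with $S_{(h,h']}$ satisfies all rows up to $h'$. This gives $g_{h'}\le g_h$, a contradiction.

### 4.2. Selection of a window

We look for a range of rows on which the gain and $f$ grow almost proportionally. For $0<\alpha\le\kappa/4$, let $h(\alpha)$ be the first row with gain at least $\alpha$. It is a record, and its gain is less than $\alpha+8/n$. The *density* of an interval $[\alpha,\alpha']$ is

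$$\frac{f(b_{h(\alpha')})-f(b_{h(\alpha)})}{\alpha'-\alpha}=\frac{g_{h(\alpha')}-g_{h(\alpha)}+c(S_{(h(\alpha),h(\alpha')]})}{\alpha'-\alpha}.$$

It is at least $1/2$ when $\alpha'-\alpha\ge16/n$.

Start from $[\kappa/8,\kappa/4]$, whose density is at most $8/\kappa$. Divide the current interval into $M$ equal parts. If some part has less than $1-\theta$ times the current density, pass to that part and repeat.

Put $T=\lfloor\theta^{-1}\ln(16/\kappa)\rfloor+1$. During the first $T$ steps, all intervals and their parts have length at least

$$(\kappa/8)M^{-T-1}=n^{-0.07-o(1)}\ge n^{-0.1}.$$

After $T$ steps the density would be below $1/2$, so the procedure stops earlier.

Let $\lambda\ge n^{-0.1}$ be the length of the final parts, and let $h_0<\dots<h_M$ be the records associated with their endpoints. *Cell* $i$ consists of the rows and blocks with indices in $(h_{i-1},h_i]$. We write

$$u_i=b_{h_i},\quad v_i=f(u_i),\quad\mu_i=v_i-v_{i-1},\quad d_i=d(h_i),\quad S_i=S_{(h_{i-1},h_i]}.$$

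The gain increases by at least $\lambda/2$ over each cell, so each cell contains at least $\lambda n/16$ records. The mean of the $\mu_i$ lies between $\lambda/2$ and $8\lambda/\kappa$.

We now rescale the costs so that this mean is one, and denote the rescaled optimum by $\Gamma$. Then $\Gamma\le n$, and:

a) $\mu_i\ge1-\theta$ for all $i$, and $\sum_i\mu_i=M$;

b) $\mu_i\ge c(S_i)+\kappa/16$ for all $i$;

c) each cell contains at least $\max\{n^{0.8},\ \kappa n/(128\Gamma)\}$ records.

The *surplus* of cell $i$ is $\mu_i-(1-\theta)\ge0$. A cell is *regular* if every interval of cells containing it has mean surplus at most $1/20$.

The irregular cells are covered by intervals of larger mean surplus, and a minimal such cover contains each cell at most twice. As the total surplus is $\theta M$, at most $40\theta M=M/250$ cells are irregular. Note also that

$$v_{i'}-v_i\le1.1\,(i'-i)\qquad\text{if }i\text{ is regular and }i'>i. \tag{5}$$

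### 4.3. Cheap selections of large size

The next result says that, soon after a regular cell, a large multiple of the demand accumulated in the window can be bought at cost at most one.

**Proposition 4.2.** *Let $i$ be regular and let $t\ge0$ be an integer with $i+t\le M/2$. There is a selection of cost at most one and size at least $n^3(u_{i+t}-u_0)$ whose items lie in cells up to $i+\lceil5t/4\rceil+w$.*

**Proof:** We begin with an exchange argument. Let $l<l'$, let $J\subseteq\{l+1,\dots,l'\}$, and let $y=y_{\le h_l}$. We claim that

$$a(y)\ge d_{l'}+\sum_{q\in J}a(S_q)\quad\Longrightarrow\quad c(y)\ge\max\Big\{\frac{\kappa}{16}(l'-l),\ \sum_{q\in J}\mu_q\Big\}. \tag{6}$$

Take a minimizer for $f(u_l)$, and add $y$ and all $S_q$ with $l<q\le l'$, $q\notin J$. By (4), the result satisfies every row up to $h_{l'}$, so it costs at least $v_{l'}$. Property (b) then gives (6). We use this implication three times.

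First, consider the records $h\in[h_l,h_{l+1})$, of which there are at least $n^{0.8}$. For each of them, the part of $S$ in block $h+1$ has size at least $d(h)\ge d_l$. These parts lie in cell $l+1$ and together cost at most $M$. Hence one of them, say $y_l$, costs at most $n^{-0.7}$. As $\lceil\sqrt n\,\rceil$ copies of $y_l$ cost less than $\kappa/16$, implication (6) for the pair $l+1,l+2$ yields

$$d_{l+2}>\sqrt n\,d_l. \tag{7}$$

Second, call cell $l$ *light* if $\mu_l\le2$, and put $w_0=w-27$. For a light cell, (6) with $y=S_l$ and $J=\emptyset$ gives $a(S_l)<d_{l+w_0}$.

Third, put $i'=i+\lceil5t/4\rceil+10$ and consider any cell $l\le i+t+1$. Then $i'-l\ge9$, and the interval from $\min(i,l)$ to $i'$ has at most $5(i'-l)$ cells. By regularity, the cells $l,\dots,i'$ have total surplus at most $(i'-l)/4$.

Let $J$ be the set of light cells in $(l,i']$. Every other cell there has surplus above one, and $\mu_l$ is at most one plus the surplus of cell $l$. Therefore

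$$|J|-2\mu_l\ge(i'-l)-2-(i'-l)/2>0.$$

It follows that $\sum_{q\in J}\mu_q>\mu_l\ge c(S_l)$, and (6) gives

$$a(S_l)<d_{i'}+\sum_{q\in J}a(S_q)\le(M+1)\,d_{i'+w_0}.$$

Since $S$ violates row $h_0$ and satisfies row $h_{i+t}+1$,

$$u_{i+t}-u_0\le\sum_{l=1}^{i+t+1}a(S_l)\le M(M+1)\,d_{i'+w_0}\le n\,d_{i'+w_0}.$$

By (7), the selection $y_{i'+w_0+16}$ has size at least $n^4d_{i'+w_0}$. It lies in cell $i+\lceil5t/4\rceil+w$, and this index is less than $M$. □

### 4.4. Splitting the cost vector

We choose *breakpoints* $i_0<\dots<i_L\le M/10$ as follows. The first is the first regular cell. Each subsequent $i_p$ is the first regular cell with $i_p\ge i_{p-1}+m$, as long as this is at most $M/10$. Thus $L\le M/m$.

*Piece* $p$ consists of the cells in $(i_{p-1},i_p]$. With it we associate the real interval $\Pi_p=[v_{i_{p-1}},v_{i_p}]$. A piece is *short* if it has at most $2m$ cells, in which case $|\Pi_p|\le3m$ by (5).

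If piece $p$ is not short, at least half of the indices in $[i_{p-1},i_p)$ are irregular. So are all indices below $i_0$, and all those from $i_L+m$ to $M/10$. Hence the short pieces contain at least $M/10-M/125-m\ge M/12$ cells.

Give the short pieces signs $\sigma_p=\pm1$ in order, each opposite to the sign of the current sum $\sum_{q<p}\sigma_q|\Pi_q|$, and arbitrary if this sum is zero. Put $\sigma_p=0$ for the other pieces. All partial sums then lie in $[-3m,3m]$. The intervals of either sign have total length at least $((1-\theta)M/12-3m)/2$, so by (5) the pieces of either sign contain at least $M/30$ cells.

Let $R^+$ be obtained by deleting the rows strictly between $h_{i_{p-1}}$ and $h_{i_p}$ for all $p$ with $\sigma_p=-1$. Define $R^-$ in the same way using $\sigma_p=+1$. Let $D$ be the smaller of the two numbers of deleted rows. The deleted sets are disjoint, so $D\le n/2$. By (c),

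$$D\ge\frac M{30}\cdot\frac{\kappa n}{256\,\Gamma}. \tag{8}$$

Define the weight $\omega(v)=1+(1-\eta)\sigma_p$ in the interior of $\Pi_p$, and $\omega(v)=1$ elsewhere. Writing $\omega(I)=\int_I\omega$, we have

$$\big|\,\omega(I)-|I|\,\big|\le6m\qquad\text{for every interval }I. \tag{9}$$

We denote by $\check h,\check u,\check v$ the values of $h_i,u_i,v_i$ at $i=i_0$, and by $\hat h,\hat u,\hat v$ those at $i=i_L$. With an item $j\in V_h$, where $\check h<h\le\hat h$, we associate the interval

$$I_j=[\,f(b_{h-1}),\ f(b_{h-1})+c_j\,].$$

Its *reach* is $e_j=f(\check u+a_j)$. By (2), the reach is at most the right end of $I_j$. Such an item is *small* if $\check u+a_j<u_{M/5}$, and *large* otherwise. A large item is *huge* if $\check u+a_j\ge u_{M/3}$.

We set $c_j^+=\omega(I_j)$ for the small items and $c_j^+=c_j$ for all other items of the system. The vector $c^-=2c-c^+$ is obtained in the same way with all signs reversed. Both vectors are at least $\eta c$.

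### 4.5. The optimum after the splitting

By symmetry it suffices to consider $R^+$ and $c^+$. Fix a selection $z$ satisfying the rows in $R^+$. We want to bound $c^+(z)$ from below, so we may assume $c^+(z)\le\Gamma$. Then $c(z)\le\Gamma/\eta\le n^2$.

Let $Z$ consist of $z_{(\check h,\hat h]}$ and one *dummy item*, which represents the stock carried past row $\check h$. The dummy belongs to block $\check h$ and has size $a(z_{\le\check h})-\check u$. Its interval is $[\check v,f(a(z_{\le\check h}))]$, and the length of this interval is its cost in both $c$ and $c^+$. Its reach and its class are defined as for the other items. Copies of an item count as different members of $Z$. Thus $a(z_{\le h})=\check u+a(Z_{\le h})$ for $\check h\le h\le\hat h$.

If $i$ is a breakpoint and $i+2\le l\le M$, then

$$\sum\{a_j:\ j\in Z_{\le h_i},\ \check u+a_j<u_l\}\le n^3(u_l-u_0). \tag{10}$$

To see this, group the real items of cost at most one into at most $2n^2+1$ selections of cost at most one. Since $v_{i+2}>v_i+1$, each of these has size less than $u_{i+2}-u_i$ by (2). At most $n^2+1$ members remain in the sum, each of size less than $u_l-u_0$.

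The following proposition shows that, at a breakpoint, only two members of $Z$ matter for the future.

**Proposition 4.3.** *Let $i$ be a breakpoint such that $Z_{\le h_i}$ has no huge member. Let $o'\ge o''$ be the two largest values of $\max\{e_j-v_i,0\}$ over its members, with $o''=0$ if there is only one member. Then*

$$f(a(z_{\le h_i}))\le v_i+o'+o''+2w.$$

**Proof:** Let $j'$ attain $o'$, and put $t=\lfloor o''/(1-\theta)\rfloor+2$. By (5), $o''\le1.1M/3$, so $i+t\le M/2$. By (a), $v_{i+t}>v_i+o''$. Hence every member $j\ne j'$ has $\check u+a_j<u_{i+t}$. By (10), the total size of these members is at most the size of the selection given by Proposition 4.2.

Put $i'=i+\lceil5t/4\rceil+w$, and apply (2) to that selection with $u=\max\{\check u+a_{j'},u_{i'}\}$. We obtain

$$f(a(z_{\le h_i}))\le\max\{v_i+o',\ v_{i'}\}+1.$$

Finally, (5) gives $v_{i'}-v_i\le1.4\,o''+1.1w+4\le o'+o''+2w-1$. □

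We can now show that the intervals $I_j$ have almost enough total length on every piece whose rows have been kept.

**Proposition 4.4.** *Let $i$ be a breakpoint, let $h_i<h\le\hat h$, and suppose that $z$ satisfies rows $h_i,\dots,h$. Then, for $\Pi=[v_i,f(b_h)]$,*

$$\sum_{j\in Z_{\le h}}|I_j\cap\Pi|\ \ge\ |\Pi|-2w.$$

**Proof:** If the interval of a member of $Z_{\le h_i}$ ends at or beyond $f(b_h)$, it contains $\Pi$ and we are done. Otherwise, let $h'\in[h_i,h]$ be the largest index such that the intervals of all members of $Z_{\le h'}$ end before $f(b_h)$.

No member of $Z_{\le h_i}$ is huge, and these members contribute at least $o'+o''$ to the sum. The members of $Z_{(h_i,h']}$ have their intervals inside $\Pi$ and contribute their whole cost. By (3) and Proposition 4.3,

$$f(b_{h'})\le f(a(z_{\le h'}))\le v_i+o'+o''+2w+c(Z_{(h_i,h']}).$$

Hence $Z_{\le h'}$ contributes at least $f(b_{h'})-v_i-2w$. If $h'<h$, the interval of some member in block $h'+1$ contains $[f(b_{h'}),f(b_h)]$, and this supplies the rest. □

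**Proof of Proposition 4.1:** Put $Q=m+w(L+1)+\eta M$, so that $Q=O(\kappa^3M)$. We show that

$$f(a(z_{\le\hat h}))\le\check v+c^+(Z)+O(Q). \tag{11}$$

If $Z$ has a large member, let $j^*$ be one in the earliest block. Put $h^*=\check h$ if $j^*$ is the dummy, and otherwise define $h^*$ by $j^*\in V_{h^*+1}$. If there is no large member, put $h^*=\hat h$. Let $v^*=f(b_{h^*})$.

We apply Proposition 4.4, with $h=\min\{h_{i_p},h^*\}$, to every piece with $h_{i_{p-1}}<h^*$ and $\sigma_p\ge0$. Only small members are involved, and $\omega$ is a constant not exceeding two on each such piece. On the pieces with $\sigma_p=-1$, the total integral of $\omega$ is at most $\eta M$. Therefore

$$\sum_{j\in Z\text{ small}}\omega\big(I_j\cap[\check v,v^*]\big)\ \ge\ \omega([\check v,v^*])-4wL-\eta M. \tag{12}$$

As a first case, suppose that $Z$ has a huge member. Let $Y$ consist of the large members. The member $j^*$ alone raises the quantity $b_{h^*}$ to at least $u_{M/5}>\hat u$, after which (2) applies to all other members of $Y$. Hence

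$$f(\check u+a(Y))\le v^*+c(Y)=v^*+c^+(Y).$$

By (10), the small members have total size at most $n^3(u_{M/5}-u_0)$. Proposition 4.2, with $i=i_0$ and $t=M/5-i_0$, provides at least this size at cost at most one, using cells up to $M/3$. As $\check u+a(Y)\ge u_{M/3}$, inequality (2) gives

$$f(a(z_{\le\hat h}))\le v^*+c^+(Y)+1.$$

By (9) and (12), the small members have $c^+$-cost at least $v^*-\check v-O(Q)$. This proves (11).

Suppose now that $Z$ has no huge member. Proposition 4.3 at the last breakpoint gives

$$f(a(z_{\le\hat h}))\le\hat v+o'+o''+2w.$$

Let $Z'$ consist of the small members, the member $j^*$ if it exists, and the members attaining $o'$ and $o''$. We bound $\sum_{j\in Z'}\omega(I_j)$ on three ranges:

- on $[\check v,v^*]$ we use (12);
- the range $[v^*,\hat v]$ is either a point or is contained in $I_{j^*}$;
- beyond $\hat v$, where $\omega=1$, the contribution is at least $o'+o''$.

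By (9), the sum is therefore at least $\hat v-\check v+o'+o''-O(Q)$. All but at most four members of $Z'$ have $c_j^+=\omega(I_j)$, and for the others the difference is at most $6m$. This proves (11) again.

The selection $z$ satisfies all rows up to $\check h$ and all rows from $\hat h$ on. By (3),

$$c(z_{\le\check h})\ge f(a(z_{\le\check h})),\qquad c(z_{(\hat h,n]})\ge\Gamma-f(a(z_{\le\hat h})).$$

The costs $c$ and $c^+$ agree on these two parts. Together with (11), this yields

$$c^+(z)\ge\check v+c^+(Z)+\Gamma-f(a(z_{\le\hat h}))\ge\Gamma-O(\kappa^3M).$$

By (8), the loss permitted in the statement is $\Gamma\kappa D/n\ge\kappa^2M/7680$. Since $\kappa$ tends to zero, this exceeds the actual loss for large $n$. □

## 5. The Upper Bound for Binary Variables

Inequalities (2) and (6) add items to a selection that may already contain them, so the proof of Section 4 does not apply to binary systems. Here we add only missing items, grouped by their ratio of size to cost as is usual in knapsack approximation. The number of groups causes the dependence on $b_n$.

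**Proof of Theorem 2.3:** Replace each $s_h$ by $b_n$ binary items of size one; this changes no value $\mathrm{opt}(R,c)$. We may assume $\mathrm{opt}(c)=1$. Let $f_h$ be the minimum cost of satisfying rows $1,\dots,h$, with $f_0=0$.

If a binary selection $z$ violates only rows in a set $X$, then

$$1\le c(z)+\sum_{h\in X}(f_h-f_{h-1}). \tag{13}$$

Indeed, at the first violated row $h$, the part $z_{\le h}$ has cost at least $f_{h-1}$ and size less than $b_h$. Replacing it by a minimizer for $f_h$ repairs this row and creates no new violation. Repeating the operation proves (13).

Put $K=\lceil\log_2b_n\rceil$, $\beta=\varepsilon/(6(K+1))$, and $N=\lceil14(K+1)/\varepsilon^2\rceil$. The *class* of an item with $c_j\le\beta$ is the largest $t\in\{0,\dots,K\}$ such that $\beta a_j\ge2^tc_j$. Let $G^t$ be the set of items of class at least $t$. We put two kinds of rows in $R$:

a) the rows $h$ with $\lfloor Nf_h\rfloor>\lfloor Nf_{h-1}\rfloor$, of which there are at most $N$; the other rows form at most $N+1$ maximal *runs* of consecutive rows, and over each run the increments of $f$ sum to less than $1/N$;

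b) for each run and each $t=0,\dots,K$, a row of the run maximizing $b_h-a(G^t_{\le h})$.

Thus $|R|=O((K+1)^2/\varepsilon^2)$.

Let $z$ be optimal for $R$, so that $c(z)\le1$. For each class, add its missing items in order of blocks, until their cost reaches $2\beta$ or none is left. In the first event we say that the class is *saturated* at the block of the last added item. The resulting selection $z'$ costs at most $c(z)+3\beta(K+1)$.

A run is *good* if $z$ spends at most $\beta$ in its blocks and no class is saturated there. At most $1/\beta+K+1$ runs are not good. We claim that $z'$ satisfies every row $h$ of a good run.

Let $t$ be the highest class saturated before the run, with $t=-1$ if there is none. If $t\ge0$, the added items of class $t$ precede the run and have size at least $2^{t+1}$. For $t=K$ this proves the claim.

For $t<K$, the selection $z'$ contains all items of $G^{t+1}$ up to the end of the run. The items of $z\setminus G^{t+1}$ in the run have class at most $t$ and total cost at most $\beta$. Their size is therefore at most $2^{t+1}$, and there are none if $t=-1$. Hence the added items of class $t$ compensate for them. If $h'$ is the row chosen in (b) for $t+1$, then

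$$a(z'_{\le h})\ \ge\ a(G^{t+1}_{\le h})+a\big((z\setminus G^{t+1})_{\le h'}\big)\ \ge\ a(G^{t+1}_{\le h})+b_{h'}-a(G^{t+1}_{\le h'})\ \ge\ b_h .$$

This proves the claim. Applying (13) to $z'$, we conclude that

$$1\le c(z)+3\beta(K+1)+\frac{1/\beta+K+1}{N}\le c(z)+\varepsilon .$$

□

By Theorem 2.1, no number of rows per cut that is polynomial in $1/\varepsilon$ and independent of the data suffices for binary systems. Whether $\gamma_k^B$ tends to one remains open.
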